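# H¹-convergence of the controls in Scholtes' relaxation scheme can fail for three-dimensional convex control sets

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear optimal control problems with terminal complementarity constraints, Benita and Mehlitz gave conditions under which the controls produced by Scholtes' relaxation converge in $H^1$. We examine how far this extends to convex control constraints. Suppose that the desired control is in $H^1$, the controls of relaxed KKT points converge weakly in $L^2$, and the limiting terminal state is interior to the reachable set. We prove $H^1$-convergence along a subsequence for every closed convex control set of dimension at most two. The same holds, in any dimension, for sets given by finitely many convex $C^2$-inequalities with a Slater point. Both results are sharp. In dimension three, countably many linear inequalities, or one convex $C^{1,1}$-inequality, can prevent $H^1$-convergence along every subsequence, even for global minimizers with an analytic limit.

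**Keywords** Complementarity-constrained programming · Optimal control · Relaxation · Metric projection · Superposition operator

**Mathematics Subject Classification** 49K15 · 49M20 · 47H30

## 1 Introduction

Let $I:=(0,T)$ with $T>0$, write $x_T:=x(T)$, and let $\|\cdot\|$ be the $L^2$-norm on $I$. For $\theta\ge0$, we study the following problem in $(x,u)\in H^1(I)^n\times L^2(I)^m$:

$$
\begin{aligned}
&J(x,u):=f(x_T)+\tfrac12\|x-\mathbf x_{\rm d}\|^2+\tfrac\sigma2\|u-\mathbf u_{\rm d}\|^2\to\min\\
&\dot x=\mathbf Ax+\mathbf Bu,\quad x(0)=0,\quad u(t)\in U\ \text{ a.e. on }I,\\
&g_i(x_T)\le0,\qquad i=1,\dots,l,\\
&G_j(x_T)\ge0,\quad H_j(x_T)\ge0,\quad G_j(x_T)H_j(x_T)\le\theta,\qquad j=1,\dots,k.
\end{aligned}\tag{P$_\theta$}
$$

Problem (P$_0$) has terminal complementarity constraints, and (P$_\theta$) with $\theta>0$ is its relaxation in the sense of Scholtes [11].

**Assumption 1.1** The functions $f,g_i,G_j,H_j\colon\mathbb R^n\to\mathbb R$ are of class $C^1$, and $f$ is bounded below. The set $U\subset\mathbb R^m$ is nonempty, closed, and convex. Moreover, $\mathbf A\in\mathbb R^{n\times n}$, $\mathbf B\in\mathbb R^{n\times m}$, $\sigma>0$, $\mathbf x_{\rm d}\in H^1(I)^n$, and $\mathbf u_{\rm d}\in H^1(I)^m$.

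Benita and Mehlitz introduced terminal complementarity constraints in [1], in a model which also restricts the controls. In [2], they analyzed the relaxation for controllable systems with $U=\mathbb R^m$. Their Theorem 3.2 shows that, under a constraint qualification, bounded sequences of Karush–Kuhn–Tucker (KKT) points accumulate at C-stationary points. It also has a conclusion with no counterpart in the finite-dimensional theory [6,11]: along a subsequence, the controls converge in $H^1$. This is the starting point of the discretization in [2].

With control constraints, the control has the form $P_U\circ w$, where $P_U$ is the Euclidean projection onto $U$ and $w$ depends affinely on the adjoint state. The question is therefore whether $w\mapsto P_U\circ w$ is continuous on $H^1(I)^m$. Marcus and Mizel [8] proved such continuity for all Lipschitz functions of one variable, which covers box constraints. For Lipschitz functions of two variables it can fail, see Musina [9] and Hajłasz [4, Theorem 1.2]. We are not aware of an earlier answer for projections onto general convex sets.

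We prove continuity in the following two cases.

- The set $U$ has dimension at most two. No boundary regularity is needed, although planar projections need not even be directionally differentiable [14].
- The set $U$ is given by finitely many convex $C^2$-inequalities with a Slater point. We need no constant rank condition, which is the usual route to piecewise smoothness of $P_U$, see [10].

Our main example shows that "two" cannot be replaced by "three", "finitely many" by "countably many", or $C^2$ by $C^{1,1}$. The failure occurs along the global minimizers of (P$_\theta$) for the system $\dot x=u$, and we compute its exact size.

Section 2 provides a formula for the loss of $H^1$-convergence. The positive results are proved in Sect. 3, and the example is constructed in Sect. 4. Section 5 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\mathbb B$ for the closed unit ball. Functions in $H^1$ are identified with their absolutely continuous representatives. Let $\mathtt S(u)$ be the state belonging to $u$, let $\mathtt S_T(u)$ be its terminal value, and put $\mathcal U:=\{u\in L^2(I)^m\mid u(t)\in U\text{ a.e.}\}$.

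We use the following chain rule [12]. If $F$ is a primitive of a bounded Borel function $\varphi$ on an interval, and $s$ is absolutely continuous with values in that interval, then $(F\circ s)'=\varphi(s)\dot s$ a.e.

The projection is firmly nonexpansive:

$$|P_U(y)-P_U(y')|^2\le\langle P_U(y)-P_U(y'),y-y'\rangle.\tag{1}$$

Hence, for $w\in H^1(I)^m$, the function $u:=\mathtt P_U(w):=P_U\circ w$ belongs to $H^1(I)^m$ and satisfies

$$q_w:=\langle\dot u,\dot w-\dot u\rangle\ge0,\qquad|\dot u|\le|\dot w|,\qquad|\dot w-\dot u|\le|\dot w|\qquad\text{a.e.}$$

We set $Q_U(w):=\int_Iq_w$. This quantity measures the curvature of $U$ along $u$.

**Lemma 2.1** *Let $w^r\to w$ in $H^1(I)^m$, and put $u^r:=\mathtt P_U(w^r)$ and $u:=\mathtt P_U(w)$. Then $u^r\to u$ uniformly and weakly in $H^1(I)^m$. For every measurable $E\subset I$,*

$$\int_E|\dot u^r-\dot u|^2=\int_E(q_w-q_{w^r})+o(1).\tag{2}$$

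***Proof*** Uniform convergence follows from that of $w^r$. The bound $|\dot u^r|\le|\dot w^r|$ then gives weak convergence in $H^1$. Finally,

$$|\dot u^r-\dot u|^2-(q_w-q_{w^r})=\langle\dot u^r,\dot w^r-2\dot u\rangle-\langle\dot u,\dot w-2\dot u\rangle .$$

The integral of the right-hand side over $E$ tends to zero, since $\dot u^r$ converges weakly and $\dot w^r$ strongly. □

## 3 Convergence of the relaxation scheme

We adapt the stationarity notions of [2] to control constraints. They are based on the system

$$
\begin{aligned}
0&=\dot p+\mathbf A^\top p+x-\mathbf x_{\rm d},\\
p_T&=\nabla f(x_T)+\sum_i\lambda_i\nabla g_i(x_T)-\sum_j\big[\mu_j\nabla G_j(x_T)+\nu_j\nabla H_j(x_T)\big],\\
u&=\mathtt P_U(w),\qquad w:=\mathbf u_{\rm d}-\sigma^{-1}\mathbf B^\top p.
\end{aligned}\tag{3}
$$

**Definition 3.1** For $\theta>0$, a feasible point of (P$_\theta$) is a *KKT point* if (3) holds for some $p\in H^1(I)^n$ with

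$$\mu_j=\alpha_j-\xi_jH_j(x_T),\qquad\nu_j=\beta_j-\xi_jG_j(x_T).$$

Here $\lambda_i,\alpha_j,\beta_j,\xi_j\ge0$ belong to the constraints on $g_i,G_j,H_j,G_jH_j$, respectively, and vanish when these are inactive.

A feasible point of (P$_0$) is *C-stationary* if (3) holds with $\mu_j\nu_j\ge0$ and

$$\lambda_i\ge0,\quad\lambda_ig_i(x_T)=0,\quad\mu_jG_j(x_T)=0,\quad\nu_jH_j(x_T)=0\qquad\text{for all }i,j.\tag{4}$$

It satisfies *(CQ)* if $(\lambda,\mu,\nu)=0$ is the only solution of (4) with

$$\sum_i\lambda_i\nabla g_i(x_T)=\sum_j\big[\mu_j\nabla G_j(x_T)+\nu_j\nabla H_j(x_T)\big].$$

**Assumption 3.1** Let $\theta^r>0$ tend to zero, and let $(x^r,u^r)$ be KKT points of (P$_{\theta^r}$), with $p^r,w^r$ as in (3). We assume that $u^r\rightharpoonup\bar u$ in $L^2(I)^m$ and that $\bar x:=\mathtt S(\bar u)$ satisfies

$$\bar x_T\in\operatorname{int}\mathtt S_T(\mathcal U).\tag{5}$$

For $U=\mathbb R^m$, condition (5) is exactly the controllability assumed in [2]. We first record what holds for every control set.

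**Proposition 3.1** *Let Assumption 3.1 hold. Along a subsequence, $x^r,p^r,w^r$ converge in $H^1$ to $\bar x$ and certain functions $p,w$. Moreover, $u^r\to\bar u=\mathtt P_U(w)$ uniformly and weakly in $H^1$, and*

$$\limsup_{r\to\infty}\|\dot u^r-\dot{\bar u}\|^2\le Q_U(w).\tag{6}$$

*The limit $(\bar x,\bar u)$ is feasible for* (P$_0$)*. If it satisfies (CQ), then it is C-stationary.*

***Proof*** By compact embedding, $x^r\to\bar x$ uniformly. Since $\mathcal U$ is weakly closed, the limit is feasible. For $v\in\mathcal U$, the projection formula gives

$$\int_I\langle\sigma(u^r-\mathbf u_{\rm d})+\mathbf B^\top p^r,v-u^r\rangle\ge0.$$

Integrating by parts, we obtain

$$\langle p_T^r,x_T^r-\mathtt S_T(v)\rangle\le\int_I\Big(\sigma\langle u^r-\mathbf u_{\rm d},v-u^r\rangle+\langle x^r-\mathbf x_{\rm d},\mathtt S(v)-x^r\rangle\Big).$$

For fixed $v$, the right-hand side is bounded in $r$. By (5), there are $\delta>0$ and $2n$ controls in $\mathcal U$ reaching the points $\bar x_T\pm\delta e_i$. Testing with them shows that $\delta\max_i|p^r_{T,i}|-|p_T^r|\,|x_T^r-\bar x_T|$ is bounded above. Hence $p_T^r$ is bounded, and we pass to a subsequence on which it converges.

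The adjoint equation now yields $H^1$-convergence of $p^r$ and $w^r$. Lemma 2.1 gives the assertions on $u^r$, and the state equation gives $x^r\to\bar x$ in $H^1$.

The stationarity argument is that of [2,6]. If $\xi_j^r>0$, then $\alpha_j^r=\beta_j^r=0$, so $\mu_j^r\nu_j^r\ge0$ in all cases. If $G_j(\bar x_T)>0$, then for large $r$ we have

$$|\mu_j^r|\le|\nu_j^r|\,H_j(x_T^r)/G_j(x_T^r),$$

and the quotient tends to zero. The symmetric statement holds if $H_j(\bar x_T)>0$. If $(\lambda^r,\mu^r,\nu^r)$ were unbounded, normalizing it in (3) would therefore contradict (CQ). Any accumulation point of these multipliers establishes C-stationarity. □

It remains to decide when the left-hand side of (6) vanishes. In the plane, the boundary can be described by one scalar parameter. This allows a one-dimensional change of variables in the spirit of [8].

**Theorem 3.1** *If $U$ has dimension at most two, then $\mathtt P_U$ is continuous on $H^1(I)^m$.*

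***Proof*** The map $P_U$ factors through the orthogonal projection onto the affine hull of $U$. We may therefore assume $U\subset\mathbb R^2$. Use the notation of Lemma 2.1. Since $|\dot u^r|\le|\dot w^r|$, Vitali's theorem reduces the claim to convergence of $\dot u^r$ in measure.

On $E:=\{t\mid w(t)\in U\}$, we have $\dot u=\dot w$ a.e., so $q_w=0$. Convergence on $E$ follows from (2). It remains to prove convergence in $L^1$ near each $t_0\in I\setminus E$.

*Step 1: normal coordinates.* Outside $U$, the distance function $d$ of $U$ has the locally Lipschitz gradient $\nabla d(y)=(y-P_U(y))/d(y)$. Thus $\Sigma:=\{d=1\}$ is an embedded $C^1$-curve. The locally Lipschitz map $\Pi(y):=P_U(y)+\nabla d(y)$ takes values in $\Sigma$ and satisfies $P_U\circ\Pi=P_U$.

Choose a bi-Lipschitz arc-length chart $\varsigma\colon(-\delta,\delta)\to\Sigma$ around $\Pi(w(t_0))$, and set

$$\tau:=\varsigma',\qquad\gamma:=P_U\circ\varsigma,\qquad e:=\varsigma-\gamma.$$

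The functions $\gamma$ and $e$ are Lipschitz, $\tau$ is continuous, and $(\tau,e)$ is an orthonormal frame. Since $e'\perp e$, there is a Borel function $\kappa$ with

$$e'=\kappa\tau,\qquad\gamma'=(1-\kappa)\tau\qquad\text{a.e.}$$

By (1), $\langle\gamma',e'\rangle\ge0$ a.e., so we may take $0\le\kappa\le1$ everywhere.

On a small compact interval $I_0$ around $t_0$, and for large $r$, define

$$s^r:=\varsigma^{-1}(\Pi(w^r)),\qquad\rho^r:=d(w^r),\qquad v^r:=\langle\dot w^r,\tau(s^r)\rangle.$$

Define $s,\rho,v$ in the same way from $w$. The functions $s^r,\rho^r$ are absolutely continuous and converge uniformly to $s,\rho$, while $v^r\to v$ in $L^2(I_0)$. Fix $0<\rho_0\le1\le\rho_1$ such that $\rho^r$ and $\rho$ take values in $[\rho_0,\rho_1]$.

Differentiating $w^r=\gamma(s^r)+\rho^re(s^r)$ and $u^r=\gamma(s^r)$ gives

$$v^r=\phi^r\dot s^r,\qquad\dot u^r=\frac{1-\kappa(s^r)}{\phi^r}\,v^r\tau(s^r),\qquad\phi^r:=1-\kappa(s^r)+\rho^r\kappa(s^r)\in[\rho_0,\rho_1].\tag{7}$$

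The same formulas hold without the index $r$. Consequently, $\dot u^r\to\dot u$ in $L^1(I_0)$ will follow from

$$\int_{I_0}|\kappa(s^r)-\kappa(s)|\,|v|\to0.\tag{8}$$

*Step 2: proof of (8).* Fix $\varepsilon>0$. Choose a step function $\chi\colon I_0\to\{-1,1\}$ with $\int_{I_0}(|v|-\chi v)\le\varepsilon$, and let $N$ be its number of intervals of constancy. Next, choose a continuous $\tilde\kappa\colon[-\delta,\delta]\to[0,1]$ such that $\psi:=|\kappa-\tilde\kappa|$ satisfies $\int_{-\delta}^\delta\psi\le\varepsilon/N$.

By (7), we have

$$|v^r|\le\rho_1|\dot s^r|\le\rho_1\chi\dot s^r+\frac{\rho_1}{\rho_0}\big(|v^r|-\chi v^r\big).$$

By the chain rule, the integral of $\psi(s^r)\dot s^r$ over any subinterval has modulus at most $\varepsilon/N$. Since $0\le\psi\le1$, it follows that

$$\int_{I_0}\psi(s^r)|v^r|\le\rho_1\varepsilon+\frac{\rho_1}{\rho_0}\int_{I_0}\big(|v^r|-\chi v^r\big).$$

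This estimate also holds without the index $r$. We combine it with $v^r\to v$ and

$$|\kappa(s^r)-\kappa(s)|\le\psi(s^r)+|\tilde\kappa(s^r)-\tilde\kappa(s)|+\psi(s).$$

The upper limit of the integrals in (8) is then at most $2\rho_1(1+1/\rho_0)\varepsilon$. Since $\varepsilon$ was arbitrary, (8) follows. □

We now allow any dimension and suppose that

$$U=\{v\mid c_i(v)\le0,\ i=1,\dots,N\},\qquad c_i\in C^2(\mathbb R^m)\text{ convex},\qquad\max_ic_i(\hat v)<0\tag{9}$$

for some $\hat v$. For $y\in\mathbb R^m$ and $v:=P_U(y)$, the set of multipliers of the projection problem,

$$\Omega(y):=\Big\{\omega\in\mathbb R_+^N\;\Big|\;y-v=\sum_i\omega_i\nabla c_i(v),\ \ \omega_ic_i(v)=0\text{ for all }i\Big\},$$

is nonempty. Convexity gives $\sum_i\omega_i|c_i(\hat v)|\le\langle y-v,v-\hat v\rangle$. Thus $\Omega(y)$ is a polytope, and $\Omega$ is locally bounded with closed graph. For $\omega\in\Omega(y)$, put

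$$M(y,\omega):=\sum_i\omega_i\nabla^2c_i(v),\qquad Z(y,\omega):=\{\nabla c_i(v)\mid\omega_i>0\}^\perp .$$

The positive semidefinite matrix $M$ is the usual curvature term in the sensitivity analysis of projections [13]. The point of the next lemma is that, at almost every time, *every* multiplier describes the derivative.

**Lemma 3.1** *Assume (9), and let $w\in H^1(I)^m$ and $u:=\mathtt P_U(w)$. For almost every $t$ and all $\omega\in\Omega(w(t))$, we have $\dot u(t)\in Z(w(t),\omega)$ and*

$$\langle\dot w(t)-\dot u(t),\zeta\rangle=\langle M(w(t),\omega)\dot u(t),\zeta\rangle\qquad\text{for all }\zeta\in Z(w(t),\omega).\tag{10}$$

***Proof*** Put $\eta:=w-u$. For $\mathcal A\subset\{1,\dots,N\}$, let $E_{\mathcal A}$ be the set of times at which the vectors $\nabla c_i(u)$, $i\in\mathcal A$, are linearly independent and $\eta$ lies in their span. Each $E_{\mathcal A}$ has at most countably many isolated points. Fix $t\in I$ at which $u$ and $w$ are differentiable and which is not an isolated point of any $E_{\mathcal A}$.

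If $\omega_i>0$, then $c_i\circ u$ attains its maximum at $t$. This proves $\dot u(t)\in Z(w(t),\omega)$.

First let $\omega$ be a vertex of $\Omega(w(t))$, with support $\mathcal A$. Then $t\in E_{\mathcal A}$, so there are $t_j\in E_{\mathcal A}\setminus\{t\}$ tending to $t$. Write $\eta(t_j)=\sum_{i\in\mathcal A}\omega_i^j\nabla c_i(u(t_j))$. Linear independence at $t$ gives $\omega_i^j\to\omega_i$. The vectors

$$\frac{\eta(t_j)-\eta(t)}{t_j-t}-\sum_{i\in\mathcal A}\omega_i^j\,\frac{\nabla c_i(u(t_j))-\nabla c_i(u(t))}{t_j-t}$$

lie in $\operatorname{span}\{\nabla c_i(u(t))\mid i\in\mathcal A\}$. So does their limit $\dot\eta(t)-M(w(t),\omega)\dot u(t)$, which proves (10) for vertices.

A general $\omega$ is a convex combination of vertices whose supports are contained in that of $\omega$. Since $M$ is linear in $\omega$, (10) follows. □

**Theorem 3.2** *If $U$ has the form (9), then $\mathtt P_U$ is continuous on $H^1(I)^m$.*

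***Proof*** Use the notation of Lemma 2.1. It suffices to treat subsequences for which $\dot w^r\to\dot w$ a.e. and $|\dot w^r|\le h$ with $h\in L^2(I)$. Define

$$D^r:=q_{w^r}-2\langle\dot w-\dot u,\dot u^r\rangle+q_w\ge-2h^2.$$

Fix a time $t$ at which these properties hold and Lemma 3.1 applies to $w$ and all $w^r$. Choose $\omega^r\in\Omega(w^r(t))$. Along a subsequence realizing $\liminf_rD^r(t)$, we may assume that $\dot u^r(t)\to\zeta$ and $\omega^r\to\omega\in\Omega(w(t))$.

If $\omega_i>0$, then eventually $\omega_i^r>0$, and hence $\langle\nabla c_i(u^r(t)),\dot u^r(t)\rangle=0$. Therefore $\zeta\in Z(w(t),\omega)$. With $M:=M(w(t),\omega)$, identity (10) gives, at time $t$,

$$q_{w^r}\to\langle M\zeta,\zeta\rangle,\qquad\langle\dot w-\dot u,\zeta\rangle=\langle M\dot u,\zeta\rangle,\qquad q_w=\langle M\dot u,\dot u\rangle .$$

It follows that $\liminf_rD^r(t)=\langle M(\zeta-\dot u(t)),\zeta-\dot u(t)\rangle\ge0$.

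By Fatou's lemma, $\liminf_r\int_ID^r\ge0$. On the other hand, weak convergence of $\dot u^r$ and (2) yield

$$\int_ID^r=Q_U(w^r)-Q_U(w)+o(1)=-\|\dot u^r-\dot u\|^2+o(1).$$

Hence $\|\dot u^r-\dot u\|\to0$. □

Projections onto Cartesian products act factor by factor. We thus obtain the following extension of the $H^1$-assertion in [2, Theorem 3.2].

**Corollary 3.1** *Let Assumption 3.1 hold. Suppose that $U$ is a product of closed convex sets, each of dimension at most two or of the form (9). Then $u^r\to\bar u$ in $H^1(I)^m$ along the subsequence from Proposition 3.1.*

In particular, the corollary covers any number of agents whose individual controls lie in arbitrary closed convex planar sets.

## 4 A counterexample in dimension three

### 4.1 The control sets

We circumscribe the unit ball by facets which accumulate at the equator. Accumulating faces also underlie the classical examples of nondifferentiable projections [7,14], and Hajłasz's function [4] oscillates ever faster near a segment. Here the facets serve to make $Q_U$ vanish off the equatorial plane.

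For integers $i\ge3$ and $0\le j<i$, define the unit vectors

$$a_{ij}^\pm:=\Big(\cos\tfrac1i\cos\tfrac{2\pi j}i,\ \cos\tfrac1i\sin\tfrac{2\pi j}i,\ \pm\sin\tfrac1i\Big).$$

For $0\le\varepsilon<1$, put

$$U_0:=\{v\in\mathbb R^3\mid\langle a_{ij}^\pm,v\rangle\le1\text{ for all }i,j,\pm\},\qquad U_\varepsilon:=(1-\varepsilon)U_0+\varepsilon\mathbb B.$$

For $\varepsilon>0$, the set $U_\varepsilon$ is described by the single inequality $\operatorname{dist}(v,(1-\varepsilon)U_0)^2\le\varepsilon^2$. Its left-hand side is convex, and its gradient is Lipschitz and nonzero on $\partial U_\varepsilon$.

**Lemma 4.1**

1. *Each $U_\varepsilon$ is compact, convex, and invariant under $v_3\mapsto-v_3$. Moreover, $\mathbb B\subset U_\varepsilon\subset\{v\mid v_1^2+v_2^2\le1\}$.*
2. *If $w\in H^1(I)^3$ and $w_3$ has no zeros, then $Q_{U_0}(w)=0$.*

***Proof*** Closedness, convexity, symmetry, and $\mathbb B\subset U_0$ are clear. Let $v\in U_0$ and $\varrho(v):=(v_1^2+v_2^2)^{1/2}$. For each $i\ge3$, a suitable choice of $j$ and of the sign gives

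$$\varrho(v)\cos\tfrac1i\cos\tfrac\pi i+|v_3|\sin\tfrac1i\le1.\tag{11}$$

Taking $i=3$ shows boundedness, and $i\to\infty$ gives $\varrho(v)\le1$. This proves the first assertion for $U_0$, and it carries over to $U_\varepsilon$.

If $\varrho(v)=1$, then (11) gives $|v_3|=O(1/i)$, so $v_3=0$. Since $\mathbb B\subset U_0$, every normal to $U_0$ at such a point is a multiple of $v$. Hence only points $y$ with $y_3=0$ are projected to $v$. In the second assertion, $u:=\mathtt P_{U_0}(w)$ therefore satisfies $\varrho(u(t))<1$ for all $t$.

Fix $t\in I$ at which $u$ and $w$ are differentiable. Since $\langle a_{ij}^\pm,v\rangle\le\varrho(v)+|v_3|/i$, all but finitely many inequalities hold strictly on a common neighborhood of $u(t)$. Near $u(t)$, the set $U_0$ thus coincides with the polyhedron defined by the constraints active at $u(t)$.

The rest is the familiar orthogonality relation for polyhedral sets, cf. [5]. Let $L$ be the span of the active normals. Then $w-u$ takes values in $L$ near $t$, so $\dot w(t)-\dot u(t)\in L$. For each active normal $a$, the function $\langle a,u\rangle$ is maximal at $t$, so $\dot u(t)\perp L$. Hence $q_w(t)=0$. □

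### 4.2 The control problem

Fix $R>1$ and $0\le\varepsilon<1$. Let $T:=\pi/2$ and

$$\bar u(t):=(\cos t,\sin t,0),\qquad\bar x(t):=(\sin t,1-\cos t,0),\qquad\mathbf x_{\rm d}:=\bar x-R\dot{\bar u}.$$

From now on, (P$_\theta$) denotes the problem

$$
\begin{aligned}
&\tfrac12\big|x_T-(1,1+R,\tfrac12)\big|^2+\tfrac12\|x-\mathbf x_{\rm d}\|^2+\tfrac12\|u\|^2\to\min\\
&\dot x=u,\quad x(0)=0,\quad u(t)\in U_\varepsilon\ \text{ a.e. on }I,\\
&x_1(T)\ge0,\quad x_3(T)\ge0,\quad x_1(T)x_3(T)\le\theta .
\end{aligned}\tag{12}
$$

The pair $(\bar x,\bar u)$ is feasible for every $\theta\ge0$, and global minimizers exist by the direct method. At $\bar x_T=(1,1,0)$, only one member of the complementarity pair vanishes, and its gradient is nonzero. Thus (CQ) holds. Condition (5) holds because $T\mathbb B\subset\mathtt S_T(\mathcal U)$ and $\sqrt2<\pi/2$.

**Lemma 4.2** *The pair $(\bar x,\bar u)$ is the unique global minimizer of* (P$_0$)*. For $\theta>0$, let $(x^\theta,u^\theta)$ be any global minimizer of* (P$_\theta$)*. Then $\|u^\theta-\bar u\|^2\le2\theta$. For small $\theta$, this minimizer is a KKT point, and the associated function $w^\theta$ in (3) has the following properties:*

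1. *$w^\theta\to R\bar u$ in $H^1(I)^3$ as $\theta\downarrow0$;*
2. *$w_3^\theta$ has no zeros.*

***Proof*** Let $(x,u)$ be feasible for (P$_\theta$) with $\theta\ge0$, and write $z:=x_T$. Expanding the squares and integrating $R\langle\dot{\bar u},x-\bar x\rangle$ by parts, we find

$$
\begin{aligned}
2\big(J(x,u)-J(\bar x,\bar u)\big)={}&-z_3+2(R-1)\int_I\big(1-\langle\bar u,u\rangle\big)\\
&+|z-\bar x_T|^2+\|x-\bar x\|^2+\|u-\bar u\|^2.
\end{aligned}\tag{13}
$$

The integral is nonnegative by Lemma 4.1. Suppose that $J(x,u)\le J(\bar x,\bar u)$. Then $(z_1-1)^2\le z_3-z_3^2\le\frac14$, so $z_1\ge\frac12$. Consequently,

$$|z-\bar x_T|^2+\|u-\bar u\|^2\le z_3\le2\theta.\tag{14}$$

This proves uniqueness for $\theta=0$ and the stated estimate.

For small $\theta>0$, (14) shows that $x_T^\theta$ is interior to $\mathtt S_T(\mathcal U)$. Since $x_1^\theta(T)\ge\frac12$, at most one terminal constraint is active, and its gradient is nonzero. Some control in $\mathcal U$ therefore satisfies its linearization strictly. This is Robinson's constraint qualification, so the multiplier rule [15] shows that $(x^\theta,u^\theta)$ is a KKT point. Here (3) gives

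$$u^\theta=\mathtt P_{U_\varepsilon}(w^\theta),\qquad\dot w^\theta=x^\theta-\mathbf x_{\rm d}.\tag{15}$$

*Property 1.* By Proposition 3.1, every sequence $\theta^r\downarrow0$ has a subsequence along which $w^{\theta^r}$ converges in $H^1$ to some $w$ with $\mathtt P_{U_\varepsilon}(w)=\bar u$. By (15), $w=R\bar u+b$ for a constant vector $b$. Since $\mathbb B\subset U_\varepsilon$, every normal to $U_\varepsilon$ at $\bar u(t)$ is a multiple of $\bar u(t)$. Thus $b$ is a multiple of both $\bar u(0)$ and $\bar u(T)$, which forces $b=0$.

*Property 2.* For small $s>0$, the control $\sqrt{1-s^2}\,\bar u+(0,0,s)$ is feasible for (P$_\theta$). For this control, the right-hand side of (13) equals $-sT+O(s^2)<0$. Hence $u^\theta\ne\bar u$, and (14) gives $x_3^\theta(T)>0$.

Apply (1) to $w^\theta(t)$ and its reflection in the equatorial plane. By the symmetry of $U_\varepsilon$, this gives $(u_3^\theta)^2\le u_3^\theta w_3^\theta$. So $u_3^\theta=\gamma w_3^\theta$ for a measurable $\gamma\colon I\to[0,1]$. The third component of $\mathbf x_{\rm d}$ vanishes, and (15) yields

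$$\ddot w_3^\theta=\gamma w_3^\theta,\qquad\dot w_3^\theta(0)=0.$$

If $w_3^\theta(0)=0$, then $w_3^\theta$ vanishes identically, contradicting $\dot w_3^\theta(T)=x_3^\theta(T)>0$. Furthermore, the equation shows that $(w_3^\theta)^2$ is convex with derivative zero at $t=0$. It is therefore positive on $[0,T]$. □

### 4.3 Failure of convergence

**Theorem 4.1** *Let $R>1$ and $0\le\varepsilon<1$. For every choice of global minimizers of (12), we have $u^\theta\to\bar u$ uniformly as $\theta\downarrow0$, but*

$$\lim_{\theta\downarrow0}\|\dot u^\theta-\dot{\bar u}\|^2=\Delta:=\frac\pi2\cdot\frac{(1-\varepsilon)(R-1)^2}{R-1+\varepsilon}>0.$$

*In particular, $u^{\theta^r}$ does not converge in $H^1(I)^3$ for any sequence $\theta^r\downarrow0$, and $\mathtt P_{U_\varepsilon}$ is discontinuous at $R\bar u$. For $\varepsilon=0$, the general bound (6) holds with equality.*

***Proof*** Uniform convergence follows from Lemmas 2.1 and 4.2. Put $K:=(1-\varepsilon)U_0$ and $y^\theta:=\mathtt P_K(w^\theta)$. By scaling, Lemmas 4.1 and 4.2 give $Q_K(w^\theta)=0$ for small $\theta$. The inclusions in Lemma 4.1 show that $y:=\mathtt P_K(R\bar u)=(1-\varepsilon)\bar u$. Applying (2) to $K$, we obtain

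$$\|\dot y^\theta-\dot y\|^2\to Q_K(R\bar u)=\frac\pi2(1-\varepsilon)(R-1+\varepsilon).\tag{16}$$

For $\varepsilon=0$, this proves all claims.

For $\varepsilon>0$, put $d^\theta:=\operatorname{dist}(w^\theta,K)$. The distance function is $C^1$ outside $K$. Hence $d^\theta$ converges in $H^1(I)$, and thus uniformly, to the constant $R-1+\varepsilon>\varepsilon$. Since $U_\varepsilon=K+\varepsilon\mathbb B$, we have

$$u^\theta=\Big(1-\frac\varepsilon{d^\theta}\Big)y^\theta+\frac\varepsilon{d^\theta}\,w^\theta$$

for small $\theta$. Differentiation gives

$$\dot u^\theta-\dot{\bar u}=\frac{R-1}{R-1+\varepsilon}\,(\dot y^\theta-\dot y)+o(1)\qquad\text{in }L^2(I)^3.$$

Together with (16), this proves the formula for $\Delta$. □

For $\varepsilon=0$, the relative error $\|\dot u^\theta-\dot{\bar u}\|/\|\dot{\bar u}\|$ tends to $\sqrt{R-1}$. It can thus be made arbitrarily large without changing the control set or the optimal control.

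**Corollary 4.1** *In the setting of Theorem 4.1, the following statements hold.*

1. *The derivatives $\dot u^\theta$ do not converge in measure along any sequence $\theta^r\downarrow0$. Their essential total variation tends to infinity as $\theta\downarrow0$.*
2. *Every finite-dimensional subspace $V\subset H^1(I)^3$ satisfies*
$$\liminf_{\theta\downarrow0}\ \inf_{v\in V}\|\dot u^\theta-\dot v\|^2\ge\Delta.$$

***Proof*** By (15), the functions $|\dot u^\theta|\le|\dot w^\theta|$ are uniformly bounded for small $\theta$. Convergence in measure would therefore imply convergence in $L^2$, contrary to Theorem 4.1. If the total variations were bounded along a sequence, Helly's theorem would provide a subsequence converging in measure.

For the second statement, let $W\subset L^2(I)^3$ be spanned by $\dot{\bar u}$ and the derivatives of the elements of $V$. The infimum is at least $\operatorname{dist}(\dot u^\theta-\dot{\bar u},W)^2$. Since $\dot u^\theta-\dot{\bar u}\rightharpoonup0$, its orthogonal projection onto the finite-dimensional space $W$ tends to zero. The squared distance therefore tends to $\Delta$. □

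***Remark 4.1*** Although $\bar u$ is analytic, no spline space, however fine its mesh, approximates the relaxed controls in $H^1$ with an error below $\sqrt\Delta$ uniformly in $\theta$. Moreover, the second-order Runge–Kutta estimates in [3] rest on bounded variation of the derivative of the optimal control. By Corollary 4.1, such a bound need not be uniform along Scholtes' scheme.

***Remark 4.2*** The example extends to every $m>3$. One uses the control set $U_\varepsilon\times\mathbb R^{m-3}$ and adds integrators with zero targets. The additional components vanish at every global minimizer.

## 5 Conclusions

Under Assumption 3.1, uniform convergence of the controls along a subsequence holds for every closed convex control set, and (CQ) still gives C-stationarity. The $H^1$-convergence established in [2] for unconstrained controls depends on the geometry of the set. It extends to all planar sets, to sets given by finitely many convex $C^2$-inequalities with a Slater point, and to their products. From dimension three on, it can fail for global minimizers, and the loss can equal the general upper bound (6).

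We have not characterized all convex sets in dimension $m\ge3$ for which $\mathtt P_U$ is continuous. By Lemma 2.1, this amounts to deciding when $Q_U$ is lower semicontinuous on $H^1(I)^m$.
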